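\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Plateaux of the Random Fibonacci Measure: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the recurrence $x_{n+1}=x_n\pm x_{n-1}$ with independent equiprobable
signs, the invariant measure of the ratio $|x_{n+1}/x_n|$ has a plateau at
every non-negative rational. An interval of length $\epsilon\to0$ with an end
point at a fixed reduced fraction $p/q$ has measure of order
$\exp[-c/(q^2\epsilon)]$, where $c=\frac12\ln(2+\sqrt5)$. We give a short,
self-contained proof of this result of Sire and Krapivsky. It rests on a
one-line factorization of the invariance equation, which also yields the
existence and uniqueness of the measure. The plateau law comes out as an exact
identity, with a prefactor that is periodic in $1/\epsilon$.
\end{abstract}
\maketitle

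\section{Introduction}

If a fair coin decides at each step whether the Fibonacci rule adds or
subtracts, one obtains the random sequence $x_{n+1}=x_n\pm x_{n-1}$. Its
almost sure exponential growth follows from Furstenberg's theory \cite{F}, and
Viswanath \cite{V} computed the rate. The growth is governed by the Riccati
variable $r_n=|x_{n+1}/x_n|$, which evolves on $[0,\infty]$ by the random map
\begin{equation}
\label{map}
r_n=\left|1\pm\frac1{r_{n-1}}\right|,
\end{equation}
again with independent equiprobable signs. Here $1/0=\infty$ and $1/\infty=0$.

Sire and Krapivsky \cite{SK} found that the invariant measure of this map is
extremely flat near every rational number. This plateau law is the main exact
result of their paper, and it is the one we prove. (Their perturbative
expansions for $x_{n+1}=x_n\pm\beta x_{n-1}$ and for Gaussian disorder are
separate calculations and are not treated here.) Put
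\[
\tau=\frac{\sqrt5-1}{2},\qquad \rho=\tau^3=\sqrt5-2,\qquad
c=-\frac12\ln\rho ,
\]
and note that $\tau+\tau^2=1$ and $1+\tau^3=2\tau$.

\medskip
\noindent{\bf Theorem.} {\em The map (\ref{map}) with equiprobable signs has
exactly one invariant probability measure $\mu$ on $[0,\infty]$. This measure
has no atoms, and the function $\Phi(t)=e^{ct}\mu([t,\infty])$,
$0\le t<\infty$, is continuous, positive, non-constant, and $2$-periodic.

Let $p/q\ge0$ be a fraction in lowest terms. Let $J_\epsilon$ be either
$[p/q,\,p/q+\epsilon]$ or, if $p>0$, $[p/q-\epsilon,\,p/q]$. There are integers
$k\ge1$ and $q'\ge0$, depending only on $p/q$ and on the side chosen, such that
for all sufficiently small $\epsilon>0$
\begin{equation}
\label{exact}
\mu(J_\epsilon)=\tau^k\,\Phi(t)\,e^{-ct},\qquad
t=\frac1{q^2\epsilon}-\frac{q'}q .
\end{equation}
In particular, as $\epsilon\to0$,
\begin{equation}
\label{plateau}
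\mu(J_\epsilon)\asymp\exp\left(-\frac{c}{q^2\epsilon}\right),
\end{equation}
meaning that the ratio of the two sides stays between two positive constants.
This ratio has no limit.}
\medskip

Equation~(\ref{plateau}) is the law of Ref.~\cite{SK}. It is written there
with the symbol $\sim$, and the last assertion of the theorem shows that this
symbol cannot be read as convergence of the ratio. The measure $\nu$ used in
Refs.~\cite{V,SK} is $\mu/2$ extended evenly to the real line, so the theorem
gives the plateaux of $\nu$ on both sides of every rational.

In earlier treatments most of the work goes into finding the measure.
Viswanath \cite{V} prescribes its values on Stern-Brocot intervals, and checks
invariance by following how inversions and translations act on their binary
codes. Uniqueness comes from the general theory of random matrix products
\cite{BL}. Sire and Krapivsky take this construction as their starting point,
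work out the plateaux at $0$ and $1/2$, and state the general case by analogy.
Janvresse, Rittaud and de la Rue \cite{JRR1,JRR2} reach the same measure by a
probabilistic route. Following Rittaud \cite{R}, they delete a three-letter
pattern from the sequence of signs, prove that infinitely many letters survive,
and compute the survival probability and the law of the surviving blocks.

Their work is the closest to ours. The maps $A$ and $B$ below are their two
blocks, with the same weights, and the relations (\ref{rel}) express the
deletion rule. Our contribution is the identity (\ref{factor}), in the spirit
of the Wiener-Hopf factorization for random walks \cite{Feller}, which we have
not found in this literature. It replaces the verification on Stern-Brocot
intervals, the survival analysis, and the appeal to random matrix theory. The
only theorem we quote is the contraction principle.

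In Sec.~II we factorize and solve the invariance equation. In Sec.~III we
deduce the plateau law, which completes the proof. Section~IV recovers other
exact properties of the measure, and Sec.~V comments on the range of the
method.

\section{The Invariant Measure}

\subsection{Factorization}

Consider three continuous maps of $[0,\infty]$ into itself,
\[
A(r)=1+\frac1r,\qquad B(r)=\frac1{1+r},\qquad C(r)=\left|1-\frac1r\right| .
\]
The branches of (\ref{map}) are $A$ and $C$. Writing composition as a product
and $I$ for the identity, we have
\begin{equation}
\label{rel}
CA=B,\qquad CB=I .
\end{equation}
Each map $F$ acts linearly on finite signed Borel measures by
$(F\sigma)(E)=\sigma(F^{-1}(E))$. This action respects composition and does not
increase the total variation norm $\|\sigma\|$. A probability measure $\mu$ is
invariant when $(2I-A-C)\mu=0$.

By (\ref{rel}),
\begin{align}
(I-\tau C)(I-\tau A-\tau^2B)
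&=I-\tau A-\tau^2B-\tau C+\tau^2B+\tau^3I\nonumber\\
&=\tau\,(2I-A-C).
\label{factor}
\end{align}
The factor $I-\tau C$ is injective, because $\sigma=\tau C\sigma$ implies
$\|\sigma\|\le\tau\|\sigma\|$. Hence $\mu$ is invariant if and only if
\begin{equation}
\label{self}
\mu=\tau A\mu+\tau^2B\mu .
\end{equation}
The gain is that the new branches do not overlap. The maps $A$ and $B$ are
decreasing bijections of $[0,\infty]$ onto $[1,\infty]$ and $[0,1]$,
respectively.

\subsection{Solving the reduced equation}

A probability measure obeying (\ref{self}) has no atoms. Indeed, let
$m=\sup_x\mu(\{x\})$. A point $x\ne1$ lies in the range of only one of $A$ and
$B$, so $\mu(\{x\})\le\tau m$. The same bound then holds for
$\mu(\{1\})=\tau\mu(\{\infty\})+\tau^2\mu(\{0\})$. Thus $m\le\tau m$, and
$m=0$.

Atomless probability measures correspond, through their tails
$T(t)=\mu([t,\infty])$, to continuous non-increasing functions on $[0,\infty]$
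with $T(0)=1$ and $T(\infty)=0$. These functions form a complete metric space
under the uniform distance. In terms of $T$, Eq.~(\ref{self}) reads
\begin{equation}
\label{tail}
T(t)=
\begin{cases}
1-\tau^2\,T\!\left(\dfrac1t-1\right), & 0\le t\le1,\\[3mm]
\tau-\tau\,T\!\left(\dfrac1{t-1}\right), & 1\le t\le\infty .
\end{cases}
\end{equation}
The right-hand side maps this space into itself (both lines give $\tau$ at
$t=1$) and multiplies distances by at most $\tau$. As usual for equations of
de Rham's type \cite{dR}, the contraction principle gives exactly one solution.
So $\mu$ exists and is unique.

\section{The Plateaux}

\subsection{Scaling}

The ranges of $A$ and $B$ share only one point, and $\mu$ has no atoms.
Therefore (\ref{self}) gives $\mu(A(E))=\tau\mu(E)$ and
$\mu(B(E))=\tau^2\mu(E)$ for every Borel set $E$. Call a composition $W$ of
$A$'s and $B$'s a {\em word}, and let $k(W)$ count each $A$ once and each $B$
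twice. Then
\begin{equation}
\label{scale}
\mu(W(E))=\tau^{k(W)}\mu(E).
\end{equation}

Since $AB(r)=r+2$, we get $T(t+2)=\rho\,T(t)$. Hence the continuous function
$\Phi(t)=e^{ct}T(t)$ is $2$-periodic. It is positive, because
$T(t)\ge T(2n)=\rho^n$ for $t\le2n$. It is not constant, because $\Phi(0)=1$
while $\Phi(1)=e^c\tau=\tau^{-1/2}$.

\subsection{Rational points}

We now show that each plateau is a copy of the tail. For every rational
$p/q\ge0$ and each side of it (only the right side if $p=0$), there is a word
$W$ with $W(\infty)=p/q$ whose range lies on that side.

For $0$ take $B$. For $1$ take $A$ and $B^2$, whose ranges are $[1,\infty]$ and
$[\frac12,1]$. Any other positive fraction is the image of a positive fraction
with a smaller sum of numerator and denominator, by one step of Euclid's
algorithm:
\begin{equation}
\label{euclid}
\frac pq=A\left(\frac q{p-q}\right)\quad\text{if }p>q,\qquad
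\frac pq=B\left(\frac{q-p}p\right)\quad\text{if }p<q .
\end{equation}
By induction the simpler fraction has a word on each side. Composing both words
on the left with the strictly monotone map in (\ref{euclid}) gives a word on
each side of $p/q$.

Fix the word $W$ for the chosen side. The maps $A$ and $B$ are M\"obius
transformations with matrices
$\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. So the matrix of
$W$ has non-negative integer entries and determinant $\pm1$. The entries of its
first column are coprime and have ratio $W(\infty)$, so they are $p$ and $q$.
Calling the other two entries $p'$ and $q'$, we have for $t>0$
\[
W(t)=\frac{pt+p'}{qt+q'},\qquad
\left|W(t)-\frac pq\right|=\frac1{q(qt+q')} .
\]
Thus $J_\epsilon=W([t,\infty])$ with $t=1/(q^2\epsilon)-q'/q$, as soon as
$\epsilon$ is small enough that $t>0$. By (\ref{scale}),
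$\mu(J_\epsilon)=\tau^{k(W)}T(t)$, which is Eq.~(\ref{exact}).

The ratio of the two sides of (\ref{plateau}) is therefore
$\tau^{k(W)}e^{cq'/q}\Phi(t)$. Since $\Phi$ is continuous, positive, periodic
and non-constant, this ratio stays between two positive constants and has no
limit. The theorem is proved. \hfill$\square$

\medskip
For example, the right side of $1/2$ corresponds to $B^3(t)=(t+2)/(2t+3)$, with
$k=6$. Taking $t=2n-1$, $n\ge1$, we find
$\mu([\frac12,\frac{2n+1}{4n+1}])=\tau^6\cdot\tau\rho^{n-1}=(1-\tau)^2\rho^n$.
This agrees with the value of $\nu=\mu/2$ computed in Ref.~\cite{SK}.

\section{Further Exact Results}

The properties of $\mu$ listed below are due to Viswanath \cite{V} and to Sire
and Krapivsky \cite{SK}. None was used above, and each follows quickly from
(\ref{scale}).

{\em The Stern-Brocot rule.} The interval $W([0,\infty])$ is cut at the mediant
$W(1)$ of its end points into $WA([0,\infty])$ and $WB([0,\infty])$. These
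pieces carry the fractions $\tau$ and $1-\tau$ of its mass. The first piece is
on the right exactly when $W$ is increasing, that is, when $W$ has even length.
This is Viswanath's alternating rule.

{\em Symmetries.} The word $AB$ gives $\mu(E+2)=\rho\,\mu(E)$. The words $A$,
$(BA)^n$ and $B^n$ give the scaling identities that Ref.~\cite{SK} states for
the formal density of the measure. Next, let $M(r)=2-r$, so that $A^2=MB$. Since
$k(A^2)=k(B)$ and $B$ has range $[0,1]$, we obtain the mirror symmetry
$\mu(M(E))=\mu(E)$ for $E\subset[0,1]$.

{\em Generating the measure on the unit interval.} Let $\mu_0$ be the
restriction of $\mu$ to $[0,1]$. The restrictions to $[1,2]$ and $[2,\infty]$
are $M\mu_0$ and $\tau A\mu_0$. Inserting their sum into $\mu_0=\tau^2B\mu$
gives
\[
\mu_0=(\tau^2B+\tau^2BM+\rho\,BA)\,\mu_0 .
\]
This is the three-branch recursion of Ref.~\cite{SK}, with maps $1/(1+x)$,
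$1/(3-x)$ and $x/(1+2x)$.

{\em Heights of the plateaux.} Start from $T(1)=\tau$ and apply (\ref{tail})
along the induction (\ref{euclid}). This shows that $T$ takes values in the
ring $\mathbb Z+\tau\mathbb Z$ at positive rationals. By (\ref{scale}), the
normalized distribution function on the unit interval is
$N(x)=\mu([0,x])/\mu([0,1])=T(1/x-1)$. For rational $x\in(0,1)$, the theorem
gives $0<N(x)<1$. Hence $N(x)$ is the fractional part of an integer multiple of
$\tau$, which is the labeling of the plateaux noted in Ref.~\cite{SK}.

\section{Discussion}

The factorization explains where the golden ratio comes from. Suppose that $A$
is chosen with probability $w$ and $C$ with probability $1-w$, where
$\frac13<w<1$. This describes the non-linear recurrence
$x_{n+1}=|x_n\pm x_{n-1}|$ with a biased coin. Let $\alpha\in(\frac12,1)$ solve
$(1-w)\alpha^2=w(1-\alpha)$. Then (\ref{rel}) gives
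\[
\Bigl(I-\frac{1-\alpha}{\alpha}\,C\Bigr)\bigl(I-\alpha A-(1-\alpha)B\bigr)
=\frac\alpha w\,\bigl(I-wA-(1-w)C\bigr),
\]
and the first factor is again injective. The proof goes through with the
weights $\tau,\tau^2$ replaced by $\alpha,1-\alpha$, and it yields
(\ref{plateau}) with $c=-\frac12\ln[\alpha(1-\alpha)]$. A fair coin gives
$\alpha=\tau$. Both $\alpha$ and the threshold $w=\frac13$ agree with the values
that Ref.~\cite{JRR1} obtains from survival probabilities.

The argument depends on the exact cancellation (\ref{rel}), so it says nothing
about the recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ for general $\beta$. Longer
cancellations occur when $\beta^{-1/2}=2\cos(\pi/j)$ with an integer $j\ge4$
\cite{JRR2}. It would be interesting to know for which $\beta$ outside this
family the invariant measure has exponentially flat plateaux.

\begin{thebibliography}{9}

\bibitem{F} H.~Furstenberg, {\em Noncommuting random products},
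Trans. Amer. Math. Soc. {\bf 108}, 377 (1963).

\bibitem{V} D.~Viswanath, {\em Random Fibonacci sequences and the number
$1.13198824\ldots$}, Math. Comp. {\bf 69}, 1131 (2000).

\bibitem{SK} C.~Sire and P.~L.~Krapivsky, {\em Random Fibonacci sequences},
J. Phys. A {\bf 34}, 9065 (2001); arXiv:cond-mat/0106457.

\bibitem{BL} P.~Bougerol and J.~Lacroix, {\em Products of Random Matrices with
Applications to Schr\"odinger Operators} (Birkh\"auser, Boston, 1985).

\bibitem{JRR1} \'E.~Janvresse, B.~Rittaud, and T.~de la Rue, {\em How do random
Fibonacci sequences grow?}, Probab. Theory Relat. Fields {\bf 142}, 619 (2008);
arXiv:math/0611860.

\bibitem{JRR2} \'E.~Janvresse, B.~Rittaud, and T.~de la Rue, {\em Almost-sure
growth rate of generalized random Fibonacci sequences}, Ann. Inst. H.
Poincar\'e Probab. Stat. {\bf 46}, 135 (2010); arXiv:0804.2378.

\bibitem{R} B.~Rittaud, {\em On the average growth of random Fibonacci
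sequences}, J. Integer Seq. {\bf 10}, Article 07.2.4 (2007).

\bibitem{Feller} W.~Feller, {\em An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971), Chap.~XII.

\bibitem{dR} G.~de Rham, {\em Sur quelques courbes d\'efinies par des
\'equations fonctionnelles}, Rend. Sem. Mat. Univ. Politec. Torino {\bf 16},
101 (1957).

\end{thebibliography}
\end{document}
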